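\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An exact diffusion representation for a class of multi-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider FCFS queues with $c$ identical servers and finitely many customer classes, each with its own exponential service time. The Poisson rate at which a class joins may be any bounded function of the offered waiting time. This covers the $M/H_r/c$ queue and the multi-class queue with general patience times. For every stable queue of this kind, we show that the equilibrium distribution of the offered waiting time, including the delay probability, is given \emph{exactly} by a one-dimensional diffusion with regime switching. No limit is taken. The representation yields a closed form for a subclass of queues with impatient customers, and a proof that all coefficients in the product-form solution of the $M/H_2/c$ queue are strictly positive. For Poisson arrivals and nonidentical hyperexponential servers, we show that positivity holds with two servers and can fail with four.
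\end{abstract}

\section{Introduction}

Multi-server queues are studied either exactly or through diffusion approximations. In this paper we exhibit a class of queues for which a diffusion gives the exact answer, for every number of servers and every stable load.

Exact methods treat the states in which all servers are busy separately from the boundary states. De Smit \cite{deSmit} does so for identical hyperexponential servers. Selen, Adan and van Leeuwaarden \cite{SAL} allow nonidentical two-phase servers and obtain a linear combination of product forms by separating variables. Impatient customers and delay-dependent service rates are treated in \cite{AHK,DABK}. In all this work the boundary states enter through a linear system that has to be solved numerically, and that system does not even reveal the signs of the coefficients it produces. Diffusion limits \cite{HW,PR} describe both parts of the state space by one process, but only as $c\to\infty$; see \cite{BD} for error bounds.

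It is well known that quadratic matrix equations govern both quasi-birth--death processes and Markov-modulated Brownian motion \cite{Asmussen}, and second-order differential equations for positive waiting times appear in \cite{DABK}. Our main observation is that such an equation can be continued to \emph{negative} waiting times in a way that absorbs all boundary equations. The continued equation is the forward equation of a diffusion. For a single class this reduces to the integral form of Erlang's delay formula (see \cite{JLZ}) and to the $M/M/c+G$ formula of \cite{BH}. We know of no earlier version for several classes.

\subsection{Motivating examples}

\begin{example}[Hyperexponential service times]\label{ex:H}
Customers arrive at Poisson rate $\la$. With probability $q_k$ a service time is exponential with rate $\mu_k$. This $M/H_r/c$ queue is our running example.
\end{example}

\begin{example}[Several classes of impatient customers]\label{ex:G}
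Class $k$ arrives at Poisson rate $\la_k$ and has service rate $\mu_k$. A customer leaves if service has not begun within an independent patience time $T_k$ with a general distribution. Two classes with exponential patience are analyzed in \cite{AHK}.
\end{example}

\begin{example}[Slowdown]\label{ex:S}
Customers arrive at Poisson rate $\la$. They are served at rate $\mu_1$ if they have waited at most $y_0$, and at rate $\mu_2$ otherwise \cite{DABK}.
\end{example}

\subsection{Description of the class of queues}

There are $c$ identical FCFS servers and $r$ classes, with exponential service rates $\mu_1,\dots,\mu_r$. Let $W$ be the offered waiting time, that is, the time a new customer would have to wait for a server. When $W=y$, customers of class $k$ join at rate $\la_k(y)$, and everyone who joins is served. We extend these rates to negative arguments by
\begin{equation}\label{eq:ext}
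\la_k(y)=\la_k(0)\,\e^{-\mu_k y},\quad y<0,
\end{equation}
and put $\la(y)=\sum_k\la_k(y)$ and $\La(y)=\int_0^y\la(x)\dd x$.

The associated diffusion is a Markov process $(Y,X)$. Here $Y$ is real and $X=(X_1,\dots,X_r)$ is a vector of nonnegative integers with sum $c$. Let $M(X)=\sum_k\mu_kX_k$ and let $B$ be a standard Brownian motion. The dynamics are
\begin{equation}\label{eq:sde}
\begin{gathered}
\mathrm{d}Y_t=\bigl(\la(Y_t)-M(X_t)\bigr)\dd t+\sqrt2\dd B_t,\\
X\to X-\mathbf e_j+\mathbf e_k\quad\text{at rate }\mu_jX_j\,\la_k(Y).
\end{gathered}
\end{equation}
This process has no boundary and no idle servers. Our main result, Theorem~\ref{th:main}, is that for a stable queue, in equilibrium,
\begin{equation}\label{eq:main}
\PP(W>t)=\frac{\EE[M(X);\,Y>t]}{\EE[M(X)]},\quad t\ge0.
\end{equation}

We apply \eqref{eq:main} to the coefficients of product-form solutions. For the $M/H_2/c$ queue, \cite{deSmit,SAL} give
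\begin{equation}\label{eq:mix}
\PP(W>t)=\sum_{n=0}^c\gamma_n\e^{-\theta_nt}.
\end{equation}
In \cite{SAL} such a sum is called a mixture of exponentials, without a claim about signs. Theorem~\ref{th:pos} shows that every $\gamma_n$ is strictly positive.

For one server, positivity goes back to Keilson \cite{Keilson}. Szekli \cite{Szekli}, citing \cite{deSmit}, has stated that a completely monotone service density gives a completely monotone waiting time density in the $GI/G/c$ queue. That statement contains $\gamma_n\ge0$, so in Theorem~\ref{th:pos} we claim only the strict inequality and the proof as new. We have not verified the argument of \cite{Szekli} and do not use it. The nonidentical servers of \cite{SAL} are outside its scope. For these we prove positivity when $c=2$ and give a counterexample with $c=4$. In particular, an expansion with real exponents does not by itself have nonnegative coefficients.

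\subsection{Parameters of the motivating examples}

In Example~\ref{ex:H}, $\la_k(y)=\la q_k$ for $y\ge0$. In Example~\ref{ex:G}, customers who will abandon do not affect the others and can be removed on arrival, so $\la_k(y)=\la_k\PP(T_k\ge y)$. In Example~\ref{ex:S}, $\la_1(y)=\la\mathbf 1\{y\le y_0\}$ and $\la_2(y)=\la\mathbf 1\{y>y_0\}$ for $y\ge0$.

\subsection{Structure of the paper}

Section~\ref{sec:model} states the assumptions, and Section~\ref{sec:eq} proves \eqref{eq:main}. Section~\ref{sec:coef} expresses the coefficients of the product forms in terms of the boundary probabilities. Their signs are studied in Section~\ref{sec:id} for identical servers and in Section~\ref{sec:nonid} for nonidentical servers. Section~\ref{sec:concl} concludes.

\section{Modeling assumptions}\label{sec:model}

We use the state description of \cite{deSmit,AHK}, in which service times are revealed only as far as is needed to determine $W$. If $W=0$, the state lists the classes of the at most $c-1$ customers in service. If $W>0$ at time $t$, the state consists of $W$ and the classes of the $c-1$ customers who occupy the other servers at time $t+W$.

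By lack of memory this is a Markov process. Between arrivals $W$ decreases at unit rate until it reaches zero. When a joining customer brings the number of listed customers to $c$, these $c$ customers start an exponential race. Then $W$ increases by the duration of the race, and the winner is removed from the list.

\begin{assumption}\label{as}
(i) The functions $\la_k$ are nonnegative, measurable and bounded on $[0,\infty)$, and $\la(0)>0$. (ii) The queue is stable, meaning that the above process has an equilibrium distribution.
\end{assumption}

For Example~\ref{ex:H}, condition (ii) is $\la\sum_kq_k/\mu_k<c$.

We identify a measure on vectors of class counts with its generating polynomial in $w_1,\dots,w_r$, and write $|\nu|$ for the sum of the coefficients of $\nu$. Define
\begin{equation}
M=\sum_k\mu_kw_k\frac{\partial}{\partial w_k},\qquad R=\sum_k\mu_k\frac{\partial}{\partial w_k},\qquad \al_y=\sum_k\la_k(y)w_k.
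\end{equation}
Thus $M$ multiplies by the total service rate, $R$ removes a customer at its service rate, and multiplication by $\al_y$ adds a joining customer. Note that $|R\nu|=|M\nu|$.

\section{Analysis of the equilibrium equations}\label{sec:eq}

For $n\le c-1$, let $\pi_n$ be the equilibrium measure of the states with $W=0$ and $n$ customers. We shall construct homogeneous polynomials $p(y)$ and $u(y)$ of degree $c$, locally absolutely continuous in $y\in\RR$, such that almost everywhere
\begin{equation}\label{eq:sys}
p'=\la(y)p-u,\qquad u'=\al_yRp-Mu.
\end{equation}

\begin{lemma}\label{lem:up}
On $[0,\infty)$ the system \eqref{eq:sys} has a solution with nonnegative coefficients such that $Rp(y)$ is the equilibrium density at $W=y$ and $u(0)=\al_0\pi_{c-1}$. With $\pi_c:=p(0)$ and $\pi_{-1}:=0$,
\begin{equation}\label{eq:bdry}
(\la(0)+M)\pi_n=\al_0\pi_{n-1}+R\pi_{n+1},\quad n=0,\dots,c-1.
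\end{equation}
\end{lemma}

\begin{proof}
Let $g(y)$ be the equilibrium density at $W=y>0$, which is the rate of downcrossings of $y$. The rate at which races cross $y$, recorded with the classes of their $c$ participants, is
\[
u(y)=\e^{-My}\al_0\pi_{c-1}+\int_0^y\e^{-M(y-x)}\al_xg(x)\dd x.
\]
Jumps end in $\mathrm{d}x$ at rate $Ru(x)\dd x$. From there the process descends to $y$ without a further jump with probability $\e^{\La(y)-\La(x)}$. Hence $g=Rp$, where
\[
p(y)=\int_y^\infty\e^{\La(y)-\La(x)}u(x)\dd x.
\]
Differentiating both formulas gives \eqref{eq:sys}. Equations \eqref{eq:bdry} are the balance equations at $W=0$, since the flow into these states from $W>0$ is $g(0+)=Rp(0)$.
\end{proof}

The next lemma is the key step. It turns the boundary equations into the same system \eqref{eq:sys} on the negative half-line. Write $[\,\cdot\,]_n$ for the homogeneous part of degree $n$.

\begin{lemma}\label{lem:down}
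Let $\Pi=\pi_0+\dots+\pi_c$. For $y\le0$ let $\beta_y=\int_y^0\al_x\dd x$ and $\Pi_y=\e^{\beta_y}\Pi$. Then
\begin{equation}\label{eq:cont}
p(y)=\e^{\La(y)}[\Pi_y]_c,\qquad u(y)=\e^{\La(y)}\al_y[\Pi_y]_{c-1}
\end{equation}
continues the solution of Lemma~\ref{lem:up} to a solution of \eqref{eq:sys} on $\RR$. Moreover, $\int_{-\infty}^0|u(y)|\dd y=\PP(W=0)$.
\end{lemma}

\begin{proof}
The values at $y=0$ agree with Lemma~\ref{lem:up}. By \eqref{eq:ext},
\[
M\beta_y=\al_y-\al_0,\qquad R\beta_y=\la(y)-\la(0),\qquad \partial_y\al_y=-M\al_y.
\]
As $M$ and $R$ obey the product rule,
\[
(\al_y-\la(y)+R-M)\Pi_y=\e^{\beta_y}(\al_0-\la(0)+R-M)\Pi.
\]
By \eqref{eq:bdry}, the right-hand side has no terms of degree below $c$. In degree $c-1$ this reads
\begin{equation}\label{eq:deg}
(\la(y)+M)[\Pi_y]_{c-1}-\al_y[\Pi_y]_{c-2}=R[\Pi_y]_c.
\end{equation}
Since $\partial_y[\Pi_y]_n=-\al_y[\Pi_y]_{n-1}$, the first equation in \eqref{eq:sys} holds. In $u'+Mu$ the terms containing $\partial_y\al_y$ and $M\al_y$ cancel. What remains is $\e^{\La(y)}\al_y$ times the left-hand side of \eqref{eq:deg}, which equals $\al_yRp$.

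Finally, the substitution $b=|\beta_y|=-\La(y)$ gives
\[
\int_{-\infty}^0|u(y)|\dd y=\sum_{k=0}^{c-1}|\pi_{c-1-k}|\int_0^\infty\e^{-b}\frac{b^k}{k!}\dd b=\PP(W=0).\qedhere
\]
\end{proof}

As $y\to-\infty$, both functions in \eqref{eq:cont} decay faster than any exponential, because of the factor $\e^{\La(y)}$.

We turn to the process \eqref{eq:sde}. Its drift and rates are locally bounded. The drift is bounded below on $\RR$ and bounded above on $[0,\infty)$, so there is no explosion. Consider the \emph{reference process} in which $Y/\sqrt2$ is a Brownian motion and $X$, given $Y$, is a Markov chain with the rates in \eqref{eq:sde}. By Girsanov's theorem, \eqref{eq:sde} has a unique law, with density on $[0,t]$ relative to the reference process equal to
\begin{equation}\label{eq:gir}
\exp\Bigl(\frac12\int_0^t\bigl(\la(Y_s)-M(X_s)\bigr)\dd Y_s-\frac14\int_0^t\bigl(\la(Y_s)-M(X_s)\bigr)^2\dd s\Bigr).
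\end{equation}

\begin{lemma}\label{lem:inv}
Let $p\not\equiv0$ have nonnegative, integrable coefficients. Suppose that $p$ and $j=(\la(y)-M)p-p'$ are locally absolutely continuous, and that
\begin{equation}\label{eq:fp}
j'=(\al_yR-\la(y)M)p.
\end{equation}
Then \eqref{eq:sde} has a unique equilibrium distribution, and its density is proportional to $p$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the generator of \eqref{eq:sde}. The adjoint of its jump part is $\al_yR-\la(y)M$. Take a bounded $f\ge0$ and $\delta,L>0$, and consider the linear boundary value problem
\[
(\delta-\mathcal G)h=f\ \text{ on }(-L,L),\qquad h(\pm L)=0.
\]
By It\^o's formula, any solution equals $\EE\int_0^\tau\e^{-\delta t}f(Y_t,X_t)\dd t$, where $\tau$ is the exit time of $(-L,L)$. So the solution is unique, hence exists, and it is nonnegative.

Let a dot denote summation over $X$. Integration by parts and \eqref{eq:fp} give
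\[
\int_{-L}^Lp\cdot\mathcal Gh=\bigl[p\cdot h'\bigr]_{-L}^L+\int_{-L}^L(j\cdot h)'=\bigl[p\cdot h'\bigr]_{-L}^L\le0.
\]
Thus $\delta\int p\cdot h\le\int p\cdot f$. Letting $L\to\infty$ shows that $\delta pU_\delta\le p$, where $U_\delta$ is the resolvent. Both measures have the same finite mass, so they are equal and $p$ is invariant.

Choose $k$ with $\la_k(0)>0$. By \eqref{eq:gir}, from any initial state the process has a positive density on $\RR\times\{c\,\mathbf e_k\}$ at time 1. Hence no two invariant distributions are mutually singular, which gives uniqueness.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the diffusion \eqref{eq:sde} has a unique equilibrium distribution. Its density is proportional to the function $p$ of Lemmas~\ref{lem:up} and \ref{lem:down}, and the offered waiting time satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
By \eqref{eq:sys}, $j=u-Mp$, and therefore
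\[
j'=\al_yRp-Mu-M(\la(y)p-u)=(\al_yR-\la(y)M)p.
\]
This is \eqref{eq:fp}. It also shows that $|j|$ is constant, and the constant is zero by the decay at $-\infty$. So $|Mp|=|u|$, and Lemma~\ref{lem:down} gives $\int_{-\infty}^0|Mp|=\PP(W=0)$. For $y>0$, $|Mp(y)|=|Rp(y)|$ is the density of $W$. Hence $\int_\RR|Mp|=1$ and $\int_t^\infty|Mp|=\PP(W>t)$. In particular $p$ is integrable, and Lemma~\ref{lem:inv} completes the proof.
\end{proof}

\begin{example}
For the $M/M/c$ queue, $X$ is constant and $Y$ has density proportional to $\e^{\La(y)-c\mu y}$. Taking $t=0$ in \eqref{eq:main} gives Erlang's delay formula in the form
\[
\frac1{\PP(W>0)}=1+\Bigl(c-\frac\la\mu\Bigr)\int_0^\infty\e^{-\la x/\mu}(1+x)^{c-1}\dd x.
\]
\end{example}

With several classes the diffusion is sometimes reversible. A single product form then suffices.

\begin{corollary}\label{cor:pf}
In addition to Assumption~\ref{as}, suppose that $\la_k(y)=\chi(y)\la_k(0)\e^{-\mu_ky}$ for $y\ge0$, with $\chi$ independent of $k$, and that $\la(y)\to0$ as $y\to\infty$. Let $A(y)=\sum_k\la_k(0)\e^{-\mu_ky}/\mu_k$. Then
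\[
\PP(W>t)=\frac{\int_t^\infty\e^{\La(y)}A(y)^{c-1}A'(y)\dd y}{\int_{-\infty}^\infty\e^{\La(y)}A(y)^{c-1}A'(y)\dd y},\quad t\ge0.
\]
\end{corollary}

\begin{proof}
The function $\tilde p(y)=\e^{\La(y)}\bigl(\sum_k\la_k(0)\e^{-\mu_ky}w_k/\mu_k\bigr)^c$ is integrable. It satisfies $\tilde p'=(\la(y)-M)\tilde p$ and $\al_yR\tilde p=\la(y)M\tilde p$. Apply Lemma~\ref{lem:inv} and \eqref{eq:main}.
\end{proof}

In Example~\ref{ex:G} this applies, for any number of classes, when patience times are exponential with rates $\mu_k+\zeta>0$ for a common constant $\zeta$.

\section{Coefficients of the product forms}\label{sec:coef}

From now on customers arrive at Poisson rate $\la$ and all of them join. In this section the servers may differ. Server $i$ has a hyperexponential service time $S_i$ with distinct rates $\mu_{i,k}$ and probabilities $q_{i,k}>0$, and $\la<\sum_i1/\EE S_i$. An arrival chooses among the idle servers by a fixed, possibly randomized, rule that depends only on the set of idle servers.

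Let $P_l$ be the equilibrium measure of the phase vector $x=(x_1,\dots,x_c)$ when all servers are busy and $l$ customers wait. Then
\begin{equation}\label{eq:inner}
\la P_{l-1}-(\la+M)P_l+KP_{l+1}=0,\quad l\ge1.
\end{equation}
Here $M$ again multiplies by the total service rate, and $K=\sum_iK_i$, where $K_i$ completes the service at server $i$ and draws a new phase.

We separate variables as in \cite{SAL}. The function $B_i(s)=\sum_kq_{i,k}\mu_{i,k}/(\mu_{i,k}-s)$ increases from $0$ to $\infty$ to the left of its first pole, and from $-\infty$ to $\infty$ between consecutive poles. We call these intervals \emph{branches}. A \emph{root} is a real solution of
\begin{equation}\label{eq:root}
B_1(s_1)=\dots=B_c(s_c)=z>0,\qquad \theta:=\la(z-1)=s_1+\dots+s_c.
\end{equation}
With a root we associate $f_i(k)=\mu_{i,k}/(\mu_{i,k}-s_i)$, the product $f(x)=\prod_if_i(x_i)$, and the equilibrium expectation
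\begin{equation}\label{eq:F}
F=\EE\Bigl[\prod_{i\text{ busy}}f_i(x_i)\sum_{i\text{ idle}}s_i\Bigr].
\end{equation}
Only boundary states contribute to $F$.

\begin{lemma}\label{lem:flux}
For every root and every $l\ge0$,
\begin{equation}\label{eq:flux}
F=z^l(\la zP_l-KP_{l+1})\cdot f.
\end{equation}
In particular, $F=0$ if $z<1$.
\end{lemma}

\begin{proof}
Let $G$ be $z$ to the power of the number of waiting customers, multiplied by $\prod_{i\text{ busy}}f_i(x_i)$. In expectation, an arrival multiplies $G$ by $z$, and a completion at server $i$ divides it by $f_i(x_i)$. So the generator maps $G$ to
\[
G\Bigl(\theta-\sum_{i\text{ busy}}s_i\Bigr)=G\sum_{i\text{ idle}}s_i.
\]
Apply the equilibrium equations to $G$ restricted to the states with at most $l$ waiting customers. This gives \eqref{eq:flux}. For $z<1$, let $l\to\infty$.
\end{proof}

\begin{lemma}\label{lem:coef}
Each choice of one branch per server contains exactly one root with $z>1$. Indexing these roots by $n$,
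\[
\PP(W>t)=\sum_nC_nF_n\e^{-\theta_nt},\quad\text{with all }C_n>0.
\]
\end{lemma}

\begin{proof}
On given branches, $\la(z-1)-\sum_is_i(z)$ tends to $\infty$ with $z$. At $z=1$ it is negative, unless all branches are the first. In that case it vanishes and has derivative $\la-\sum_i1/\EE S_i<0$. So a root with $z>1$ exists, and all its $s_i$ are positive.

Let $\epsilon(x)=\prod_iq_{i,x_i}/\mu_{i,x_i}$, $\omega=\epsilon f$ and $(\nu,\nu')=\sum_x\nu(x)\nu'(x)/\epsilon(x)$. For this inner product $K$ and $M$ are symmetric. Also $M-K$ is positive semidefinite, because $K-M$ is the adjoint generator of a chain that is reversible with respect to $\epsilon$. Direct substitution gives
\begin{equation}\label{eq:eig}
(\theta-M+K/z)\omega=0,\qquad |\omega|=\prod_i(z-1)/s_i>0.
\end{equation}
So $z^{-l}\omega$ solves \eqref{eq:inner}.

Two different roots with the same $z$ differ in at least two coordinates. In each such coordinate their factors are orthogonal, with inner product $(B_i(s)-B_i(s'))/(s-s')=0$. Hence $(\omega,\omega')=(K\omega,\omega')=0$ for such a pair. It follows that the sequences $z^{-l}\omega$ are linearly independent.

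A solution of \eqref{eq:inner}, divided by $\epsilon$, is harmonic on $l\ge1$ for a Markov chain that moves down at rate $\la$. By the maximum principle, a solution that tends to zero is determined by its value at $l=0$. The number of choices of branches equals the number of phase vectors. Therefore each choice has only one root with $z>1$, and $P_l=\sum_na_nz_n^{-l}\omega_n$ for certain $a_n$.

Substitute this in \eqref{eq:flux}, which does not depend on $l$. Using the orthogonality and \eqref{eq:eig}, we find
\[
F_n=a_n\bigl((\la z_n-K/z_n)\omega_n,\omega_n\bigr)=\frac{a_n}{z_n-1}\bigl((\la(z_n-1)^2+M-K)\omega_n,\omega_n\bigr).
\]
So $a_n$ is a positive multiple of $F_n$. By the distributional form of Little's law \cite{HN}, the number of waiting customers is mixed Poisson with mean $\la W$. Hence
\[
\PP(W>t)=\sum_n\frac{a_n|\omega_n|}{1-1/z_n}\,\e^{-\theta_nt}.\qedhere
\]
\end{proof}

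\section{Identical servers with two phases}\label{sec:id}

Consider Example~\ref{ex:H} with $r=2$, $q_1,q_2>0$, $\mu_1<\mu_2$ and $c\ge2$. We prove that $F>0$ by conditioning the diffusion on the path of $Y$ and following the zeros of the conditional generating function of $X$.

Put $w_1=w$, $w_2=1$, $D=w\,\mathrm{d}/\mathrm{d}w$ and $\al=q_1w+q_2$, and let
\[
\Delta=\mu_2-\mu_1,\quad\kappa=\Delta^2/4,\quad a=\la q_1\mu_2,\quad b=\la q_2\mu_1,\quad m_0=(c\mu_2-\la)/\Delta.
\]
Then $M=c\mu_2-\Delta D$ and $\la(\al R-M)\nu=(1-w)\bigl((b+aw)\nu'-ac\nu\bigr)$.

\begin{lemma}\label{lem:zeros}
Let $A,B>0$ and $C$ be continuous functions of time, and let
\begin{equation}\label{eq:flow}
\dot\psi=\bigl(Aw(c-D)+B\tfrac{\mathrm d}{\mathrm dw}+CD-\kappa D^2\bigr)\psi.
\end{equation}
Suppose that initially $\psi$ is a positive multiple of $\prod_{i=1}^c(1+x_iw)$ with $x_1>\dots>x_c>0$. Then this remains true at all times, and
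\begin{equation}\label{eq:x}
\dot x_i=A+(C-\kappa)x_i-Bx_i^2+2\kappa\sum_{j\ne i}\frac{x_ix_j}{x_i-x_j}.
\end{equation}
\end{lemma}

\begin{proof}
As long as the zeros are simple they stay real, and \eqref{eq:x} follows by evaluating \eqref{eq:flow} at $w=-1/x_i$. The coefficients of $\psi$ stay positive, so on bounded time intervals the $x_i$ stay away from $0$ and $\infty$. With $Z_i=\sum_{j\ne i}(x_i-x_j)^{-1}$,
\[
\frac{\mathrm d}{\mathrm dt}\sum_{i<j}\log(x_i-x_j)=2\kappa\sum_ix_i^2Z_i^2+\binom c2\bigl(C-(2c-1)\kappa\bigr)-(c-1)B\sum_ix_i.
\]
The right-hand side is locally bounded below, so no two zeros collide.
\end{proof}

The operator
\begin{equation}\label{eq:H0}
\mathcal H=\la(\al R-M)-\kappa(D-m_0)^2=\la\al R-\tfrac14(\la+M)^2
\end{equation}
acts on coefficients as an irreducible matrix with nonnegative off-diagonal entries. Let $\nu_*$ be its Perron--Frobenius eigenvector, with $\nu_*(0)=1$. Evaluation at $w=1$ shows that the eigenvalue is negative. We denote it by $-\sigma^2$, with $\sigma>0$.

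\begin{lemma}\label{lem:star}
We have $\nu_*=\prod_i(1+x_i^*w)$ with $x_1^*>\dots>x_c^*>q_1/q_2$.
\end{lemma}

\begin{proof}
Up to an additive constant, $\mathcal H$ has the form \eqref{eq:flow}. So $\nu_*$ is a limit of normalized solutions as in Lemma~\ref{lem:zeros}, and its zeros are real and negative. They are simple, because $\nu_*$ solves a second-order linear equation that is regular for $w\ne0$.

By \eqref{eq:H0},
\[
\la\al R\nu_*=\kappa(N_--D)(N_+-D)\nu_*,\qquad N_\pm=(\la+c\mu_2\pm2\sigma)/\Delta.
\]
Clearly $N_+>c$, and comparing coefficients of $w^c$ gives $N_->c$. Let $\nu$ have degree at most $c$ and a negative zero, and let $N>c$. Rolle's theorem for $(-w)^{-N}\nu(w)$ shows that $(N-D)\nu$ has a zero further to the left. Applying this twice, we see that $\al R\nu_*$ has a zero to the left of $-1/x_c^*$. For $\nu=\prod_i(1+x_iw)$,
\begin{equation}\label{eq:R}
R\nu=\nu\sum_i\frac{\mu_2+\mu_1x_i}{1+x_iw}.
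\end{equation}
So $R\nu_*$ has no zero there, and the zero must be the zero $-q_2/q_1$ of $\al$.
\end{proof}

Let $\mathcal C$ be the compact set of polynomials $\prod_i(1+x_iw)$ with $0\le x_i\le x_i^*$. By \eqref{eq:R}, the zeros of $R\nu$ interlace those of $\nu$. Together with Lemma~\ref{lem:star} this gives
\begin{equation}\label{eq:closed}
\nu\in\mathcal C\ \Longrightarrow\ R\nu\text{ and }\al R\nu\text{ are positive multiples of elements of }\mathcal C.
\end{equation}

\begin{lemma}\label{lem:cone}
For $y\le0$, the polynomial $p(y)$ is a positive combination of elements of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $m_t$ be the first coordinate of $X_t$. Start the diffusion with $Y_0$ uniform on $[-1,0]$, and give $m_0$ a conditional generating function proportional to $\nu_*(w\e^{\Delta Y_0/2})$. (In this proof only, $m_0$ denotes this initial value.)

The only stochastic integral in \eqref{eq:gir} that involves $X$ is
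\[
\frac\Delta2\int_0^tm_s\dd Y_s=\frac\Delta2\Bigl(m_tY_t-m_0Y_0-\sum_{s\le t}Y_s(m_s-m_{s-})\Bigr).
\]
So an upward jump of $m$ at level $y$ receives the weight $\e^{-\Delta y/2}$, and a downward jump the weight $\e^{\Delta y/2}$. By the formulas of Bayes and Feynman--Kac, the generating function of $m_t$ given $(Y_s)_{s\le t}$ is proportional to $\psi_t(w\e^{\Delta Y_t/2})$. Here $\psi_0=\nu_*$, and $\psi$ solves \eqref{eq:flow} with coefficients evaluated at $y=Y_t$:
\[
A_y=\mu_2\la_1(y)\e^{-\Delta y/2},\quad B_y=\mu_1\la_2(y)\e^{\Delta y/2},\quad C_y=\tfrac12\Delta c\mu_2+\bar\mu\bigl(\la_1(y)-\la_2(y)\bigr),
\]
where $\bar\mu=(\mu_1+\mu_2)/2$. This is the pathwise form of the Wonham filter \cite{Wonham,Clark}.

For $y=0$ the operator is $\mathcal H$ up to a constant, so $x^*$ is a rest point of \eqref{eq:x}. For general $y$, the right-hand side of \eqref{eq:x} at $x^*$ therefore equals
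\[
d_i=(A_y-A_0)+(C_y-C_0)x_i^*-(B_y-B_0)(x_i^*)^2.
\]
For $y>0$ we have $A_y<A_0$, $B_y>B_0$ and $C_y=C_0$, so $d_i<0$. For $y<0$ put $E=\e^{-\bar\mu y}-1$. Then $A_y-A_0=aE$ and $B_y-B_0=bE$. Since $(\e^{-\mu y}-1)/\mu$ increases in $\mu$, also $C_y-C_0\le\la(q_1\mu_1-q_2\mu_2)E$. By Lemma~\ref{lem:star},
\[
d_i\le\la E\,(q_1-q_2x_i^*)(\mu_2+\mu_1x_i^*)<0.
\]

On the convex set $x_1>\dots>x_c>0$, the right-hand side of \eqref{eq:x} increases in each $x_j$ with $j\ne i$. Hence $x^*-x(t)$ starts at zero and solves a linear system with nonnegative off-diagonal entries and nonnegative forcing. It follows that $x(t)\le x^*$. Whenever $Y_t\le0$, the conditional generating function is thus a positive multiple of an element of $\mathcal C$.

The convex cone generated by $\mathcal C$ is closed, since $\mathcal C$ is compact and $\nu(0)=1$ on $\mathcal C$. So it contains $\EE[w^{m_t};Y_t\in I]$ for every interval $I\subset(-\infty,0]$. All coefficients of $p$ are positive and continuous on $[-1,0]$, so the initial law has a bounded density with respect to the equilibrium law. The latter is unique and hence ergodic. By the mean ergodic theorem, $\int_Ip$ lies in the cone. The claim follows by continuity of $p$.
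\end{proof}

It remains to show that the functional defining $F$ is positive on $\mathcal C$. Let $w_-<w_+$, and let $n_+,n_-\ge0$ be integers with sum $N\ge1$. For a polynomial $\nu$ of degree at most $N$, consider the symmetric function of $N$ variables that is affine in each variable and equals $\nu$ on the diagonal. Let $\langle\nu\rangle_{n_+,n_-}$ be its value at $n_+$ copies of $w_+$ and $n_-$ copies of $w_-$. Define
\[
\mathcal E_{n_+,n_-}(w,\phi)=(w_+-w)(w-w_-)\phi-n_+(w_+-w)+n_-(w-w_-).
\]
The next lemma is a variant of the barrier and pinching arguments of Marcus, Spielman and Srivastava \cite{MSS}.

\begin{lemma}\label{lem:barrier}
Let $\phi>0$ and $\bar w-1/\phi\le v<w_+$. Suppose that $v<w_-$ or $\mathcal E_{n_+,n_-}(v,\phi)<0$. Then
\[
\Bigl\langle\prod_{i=1}^N\bigl(1+\xi_i(w-\bar w)\bigr)\Bigr\rangle_{n_+,n_-}>0\quad\text{whenever }\xi_i\ge0\text{ and }\sum_i\xi_i\le\phi.
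\]
\end{lemma}

\begin{proof}
We omit the subscripts. After increasing $v$ slightly, we may assume that $v>\bar w-1/\phi$.

The left-hand side is symmetric and affine in each $\xi_i$. Take a minimizer with the fewest nonzero coordinates. These coordinates are equal. Indeed, for two unequal ones, either averaging them lowers the value or merging them does not raise it. It therefore suffices to show that $\Psi_h>0$, where $\Psi_i=\langle(w-\rho)^i\rangle$, $1\le h\le N$ and $\rho\le\bar w-h/\phi$. This is clear if $\rho<w_-$. Otherwise $w_-\le\rho<v<w_+$, so that $\mathcal E(v,\phi)<0$, and $\tau:=v-\rho>(h-1)/\phi$.

Define the linear operator $\mathcal B\nu=\nu\,\mathcal E(w,\nu'/\nu)$. For $\nu=(w-x)^N$,
\[
\mathcal B\nu=(w-x)^{N-1}\bigl(n_+(w_+-w)(x-w_-)+n_-(w-w_-)(w_+-x)\bigr),
\]
from which $\langle\mathcal B\nu\rangle=0$. These polynomials span all polynomials of degree at most $N$, so $\langle\mathcal B\nu\rangle=0$ in general. Next, for a certain constant $b_i$,
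\[
\mathcal B(w-\rho)^i=(N-i)(w-\rho)^{i+1}+b_i(w-\rho)^i+c_i(w-\rho)^{i-1},
\]
with $c_i=i(w_+-\rho)(\rho-w_-)\ge0$. Hence
\[
(N-i)\Psi_{i+1}+b_i\Psi_i+c_i\Psi_{i-1}=0.
\]
For $i\le h-1$ we have $i/\tau\le\phi$, and evaluation at $w=v$ gives
\[
(N-i)\tau+b_i+c_i/\tau=\mathcal E(v,i/\tau)\le\mathcal E(v,\phi)<0.
\]
Starting from $\Psi_0=1$ and $c_0=0$, induction gives $\Psi_{i+1}>\tau\Psi_i>0$ for $i\le h-1$.
\end{proof}

Now fix a root with $z>1$ in which $n$ of the $s_i$ lie in $(\mu_1,\mu_2)$ and the others in $(0,\mu_1)$. The ratio $f_i(1)/f_i(2)$ has a value $w_-<0$ in the first case and $w_+>1$ in the second, and always $f_i(2)>0$. Write $\langle\cdot\rangle=\langle\cdot\rangle_{c-n,n}$. For an exchangeable measure with generating polynomial $\nu$, the integral of $f$ is $\langle\nu\rangle\prod_if_i(2)$. So \eqref{eq:eig} gives
\begin{equation}\label{eq:ann}
\langle(\theta-M)\nu\rangle=-z^{-1}\langle\al R\nu\rangle.
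\end{equation}
Equivalently, $\langle\cdot\rangle$ vanishes on
\[
\la z(\theta-M+\al R/z)\nu=\bigl(\Delta\theta w+(1-w)(b+aw)\bigr)\nu'+\bigl(\theta^2-\Delta\theta m_0-ac(1-w)\bigr)\nu.
\]
By \eqref{eq:root}, the coefficient of $\nu'$ vanishes at $w_\pm$. This operator therefore differs from $a\mathcal B$ by a constant, and taking $\nu=1$ shows that the constant is zero. Thus
\begin{equation}\label{eq:E}
a\,\mathcal E_{c-n,n}(v,\phi)=\theta^2-\Delta\theta(m_0-v\phi)+(1-v)\bigl((b+av)\phi-ac\bigr).
\end{equation}

\begin{lemma}\label{lem:point}
Let $\Phi=\nu_*'/\nu_*$. There are $\bar w>-1/x_1^*$ and $v\in[\bar w-1/\Phi(\bar w),1]$ such that \eqref{eq:E} is negative for $\phi=\Phi(\bar w)$.
\end{lemma}

\begin{proof}
On $(-1/x_1^*,\infty)$ the function $\Phi$ decreases from $\infty$ to $0$, and $m(w)=w\Phi(w)$ increases from $-\infty$ to $c$. Let $m^*=m_0-2\theta/\Delta$.

Suppose that $m^*>0$, and let $\Phi(w_0)=m^*$. If $w_0-1/m^*\le1$, take $\bar w=w_0$ and $v=1$. Then \eqref{eq:E} equals $-\theta^2$ and we are done. If not, $m(w_0)>m^*+1$, so some $\bar w<w_0$ satisfies
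\[
m(\bar w)=m^*+1,\qquad \phi=\Phi(\bar w)>m^*.
\]
Such a $\bar w$ also exists when $m^*\le0$, because $c\ge2$. Take $v=\bar w-1/\phi$. Then $v\phi=m^*$ and $v<1$. The first two terms of \eqref{eq:E} add up to $-\theta^2$. The last equals $(1-v)(Z(\bar w)-a)$, where $Z(w)=(b+aw)\Phi(w)-ac$. So it suffices to prove that $(1-v)Z(\bar w)\le\theta^2$.

Let $\rho_i(w)=x_i^*w/(1+x_i^*w)<1$. The equation $\mathcal H\nu_*=-\sigma^2\nu_*$ reads
\[
(1-w)Z(w)=-\sigma^2+\kappa\bigl(m_0-m(w)\bigr)^2+\kappa\sum_i\rho_i(w)\bigl(1-\rho_i(w)\bigr).
\]
Put
\[
\delta_i=\frac{x_i^*}{(1+x_i^*)(1+x_i^*\bar w)},\quad\delta=\sum_i\delta_i<\phi,\quad h=m_0-m(1),\quad t=(1-\bar w)\delta.
\]
Then $\rho_i(1)-\rho_i(\bar w)=(1-\bar w)\delta_i$ and $m(1)-m(\bar w)=t$. Subtract the equation at $1$ from the equation at $\bar w$ and divide by $1-\bar w$, using continuity if $\bar w=1$. This gives
\[
Z(\bar w)=\kappa\delta(2h+t)+\kappa\sum_i\delta_i\bigl(\rho_i(1)+\rho_i(\bar w)-1\bigr)\le\kappa\delta(2h+t+1).
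\]
Since $0<(1-v)\delta=t+\delta/\phi<t+1$, we obtain
\[
(1-v)Z(\bar w)\le\kappa\max\{0,(t+1)(2h+t+1)\}\le\kappa(h+t+1)^2.
\]
Finally $h+t+1=m_0-m^*=2\theta/\Delta$, so the last expression equals $\theta^2$.
\end{proof}

\begin{theorem}\label{th:pos}
For every stable $M/H_2/c$ queue with $q_1,q_2>0$ and $\mu_1\ne\mu_2$, all $c+1$ coefficients $\gamma_n$ in \eqref{eq:mix} are strictly positive.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coef} we must show that $F>0$ for every root with $z>1$. This is clear from \eqref{eq:F} if $c=1$ or $n=0$, so let $c\ge2$ and $n\ge1$.

An element of $\mathcal C$ is a positive multiple of $\prod_i(1+\xi_i(w-\bar w))$, where $\xi_i=x_i/(1+x_i\bar w)$ and $\sum_i\xi_i\le\Phi(\bar w)$. Moreover, $\mathcal E_{c-n,n-1}(v,\phi)\le\mathcal E_{c-n,n}(v,\phi)$ when $v\ge w_-$. So Lemmas~\ref{lem:barrier} and \ref{lem:point} apply to both functionals. Combining them with \eqref{eq:closed} and Lemma~\ref{lem:cone} gives
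\begin{equation}\label{eq:two}
\langle\al Rp(y)\rangle_{c-n,n}>0,\qquad\langle Rp(y)\rangle_{c-n,n-1}>0,\qquad y\le0.
\end{equation}

Let idle servers be chosen uniformly, so that the equilibrium distribution is exchangeable. The balance equations give $KP_1=(\la+M)P_0-\la\al\pi_{c-1}$ and $RP_0=Rp(0)$. By \eqref{eq:flux} with $l=0$ and \eqref{eq:ann}, $F$ is a positive multiple of $J(0)$, where
\[
J(y)=\e^{\theta y}\bigl\langle u(y)+(\theta-M)p(y)\bigr\rangle.
\]
We have $J(-\infty)=0$, and \eqref{eq:sys} and \eqref{eq:ann} give
\[
J'(y)=\e^{\theta y}\langle\ell_yRp(y)\rangle,\qquad\ell_y=\al_y-\frac{\theta+\la(y)}z\,\al.
\]

For $y<0$ write $\ell_y=A\al+B(w_+-w)$. At $w=-q_2/q_1$ we find $\ell_y=\la q_2(\e^{-\mu_2y}-\e^{-\mu_1y})>0$, so $B>0$. Let $s\in(0,\mu_1)$ be the solution of $B_i(s)=z$ on the first branch; it defines $w_+$, also when $n=c$. Then
\[
\frac{\mu_2}{\mu_2-s}\,\ell_y(w_+)=\sum_k\bigl(\la_k(y)-\la_k(0)\bigr)\frac{s}{\mu_k-s}>0,
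\]
so $A>0$. By \eqref{eq:two},
\[
\langle\ell_yRp\rangle=A\langle\al Rp\rangle_{c-n,n}+B\,\frac nc\,(w_+-w_-)\langle Rp\rangle_{c-n,n-1}>0.
\]
Hence $J(0)>0$.
\end{proof}

\begin{remark}[Truncation]
Order the exponents as $\theta_0<\dots<\theta_c$. Since the $\gamma_n$ are positive and sum to $\PP(W>0)$, the first $k$ terms of \eqref{eq:mix} give a lower bound with error at most $\e^{-\theta_kt}$, whatever the number of servers.
\end{remark}

\section{Nonidentical servers}\label{sec:nonid}

We return to the setting of Section~\ref{sec:coef}.

\begin{theorem}\label{th:two}
For two hyperexponential servers, identical or not and with any numbers of phases, all coefficients in Lemma~\ref{lem:coef} are strictly positive.
\end{theorem}

\begin{proof}
We have $F=s_1\psi_1(s_2)+s_2\psi_2(s_1)$, where
\[
\psi_1(s)=\PP(\text{both idle})+\sum_k\PP(1\text{ idle},\ 2\text{ in phase }k)\frac{\mu_{2,k}}{\mu_{2,k}-s}
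\]
and $\psi_2$ is defined symmetrically. Both functions are positive on the first branch and nondecreasing on every branch.

Take the first branch for server 1 and any later branch for server 2. Then $s_1(z)+s_2(z)-\la(z-1)$ is positive at $z=1$ and tends to $-\infty$ as $z\downarrow0$. So there is a root with $z<1$, and it has $s_1<0<s_2$. There $F=0$ by Lemma~\ref{lem:flux}, which forces $\psi_1(s_2)>0$. Since $s_2(z)$ increases, $\psi_1(s_2(z))>0$ for all $z>1$. This holds on every branch, and likewise for $\psi_2$. Hence $F>0$ at every root with $z>1$.
\end{proof}

\begin{theorem}\label{th:four}
There is a stable queue with Poisson arrivals, four two-phase hyperexponential servers and uniform choice among idle servers, whose waiting time tail is not a mixture of exponentials with nonnegative weights.
\end{theorem}

\begin{proof}
Number the servers $0,1,2,3$. For a large $N$ put
\[
\la=N+\tfrac12,\quad r_0=N,\quad\tau_0=\la-30,\quad r_i=1,\quad\tau_i=10\quad(i=1,2,3).
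\]
A service at server $i$ has rate $r_i$ with probability $1-\eta$. With probability $\eta$ it is \emph{long} and has rate $\eps\tau_i$. We let first $\eta\downarrow0$, then $\eps\downarrow0$, and then $N\to\infty$. The queue is stable for small $\eta$.

\emph{The root.} As $\eta\downarrow0$, the two solutions of $B_i(s)=z$ tend to $\eps\tau_i$ and $r_i(1-1/z)$. Since $\sum_i\tau_i=\la$, choosing the former for every server gives a root with $z\to1+\eps$. For small $\eps$ no other root has this limit, because no nonempty subset of the numbers $r_i-\tau_i$, namely $29.5,-9,-9,-9$, sums to zero. By Lemma~\ref{lem:coef} and uniqueness of Laplace transforms, it suffices to show that $F<0$ for this root. From $B_i(s_i)=z$ we get, as $\eta\downarrow0$,
\[
f_i(\text{short})\to1+O(\eps),\qquad\eta f_i(\text{long})\to\eps(1-\tau_i/r_i)+O(\eps^2).
\]

\emph{The limit $\eta\downarrow0$.} Let $Q_A$ be the equilibrium measure of the states in which $A$ is the set of servers with a long service. Long services start at rate $O(\eta)$, so $Q_A$ has mass $O(\eta^{|A|})$. Let $L_A$ be the generator of the queue with exponential servers of rates $r_i$, $i\notin A$, and let $\varpi_A$ be its equilibrium distribution when it exists. Let $T_i$ be the bounded rate kernel of service starts at server $i$, and let $\tau_A=\sum_{i\in A}\tau_i$. The balance equations give, in total variation,
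\[
Q_A(\eps\tau_A-L_A)=\eta\sum_{i\in A}Q_{A\setminus i}T_i+O(\eta^{|A|+1}).
\]
Every pointwise limit of $Q_\emptyset$ is thus a multiple of $\varpi_\emptyset$. The multiple is 1, by the throughput identity
\begin{equation}\label{eq:thr}
\sum_i\PP(i\text{ idle})/\EE S_i=\sum_i1/\EE S_i-\la,
\end{equation}
which involves finitely many states. By induction, $\eta^{-|A|}Q_A$ converges in total variation to $\bar Q_A$, where $\bar Q_\emptyset=\varpi_\emptyset$ and $\bar Q_A=\sum_{i\in A}\bar Q_{A\setminus i}T_i(\eps\tau_A-L_A)^{-1}$.

\emph{The limit $\eps\downarrow0$.} The measures $\eps^{|A|}\bar Q_A$ have bounded mass. The generator $L_A$ is ergodic if $A$ is a proper subset of $\{1,2,3\}$, and transient otherwise. In the transient case the expected time spent in a finite set is bounded uniformly in the initial state, so $\eps^{|A|}\bar Q_A\to0$ on the states with an idle server. In the ergodic case $\eps^{|A|}\bar Q_A\to k_A\varpi_A$, where $k_\emptyset=1$ and
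\[
k_A=\frac1{10|A|}\sum_{i\in A}k_{A\setminus i}\,\varpi_{A\setminus i}(i\text{ busy}).
\]
Substitution in \eqref{eq:F} gives
\[
\lim_{\eps\downarrow0}\lim_{\eta\downarrow0}\frac F\eps=\sum_{A\subsetneq\{1,2,3\}}(-9)^{|A|}k_A\sum_{i\notin A}\tau_i\,\varpi_A(i\text{ idle}).
\]

\emph{The limit $N\to\infty$.} A server $i\ge1$ becomes idle at rate at most 1 and, when idle, receives a customer at rate at least $\la/4$. So $\varpi_A(i\text{ idle})\to0$ and $k_A\to10^{-|A|}$. By \eqref{eq:thr} for $L_A$, $\tau_0\varpi_A(0\text{ idle})\to\frac52-|A|$. The last sum therefore tends to
\[
\sum_{j=0}^2\binom3j\Bigl(-\frac9{10}\Bigr)^j\Bigl(\frac52-j\Bigr)=-\frac{67}{200}<0.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

For identical servers and class-dependent exponential service times, the boundary equations of a stable FCFS queue can be replaced by a continuation of the waiting time to negative values. The result is a diffusion that gives the waiting time distribution exactly, with general patience times and delay-dependent service rates included. Methods for diffusions then apply at finite $c$. Reversibility gave the closed form of Corollary~\ref{cor:pf}, and filtering gave the signs in Theorem~\ref{th:pos}.

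Three questions remain. Lemma~\ref{lem:down} uses that the servers are identical, and we do not know an analogue for nonidentical servers. The method of Section~\ref{sec:id} follows the zeros of a polynomial in one variable, so it does not cover three or more phases. Finally, Theorems~\ref{th:two} and \ref{th:four} leave open the case of three nonidentical servers.

\end{document}
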